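\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the Doukhan--Truquet theorem\\ on synchronous couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The functional dependence of an autoregressive process is measured by the distance between two paths that share all their innovations but one. For AR$(1)$ models with a bounded smooth regression function and a noise density locally bounded away from zero, Doukhan and Truquet proved that this distance has probability zero of tending to zero, provided the Lyapunov exponent is positive and a logarithmic integrability condition holds. This note gives a short proof of their theorem under the same assumptions. The proof sums a one-sided inequality along each path and applies Fatou's lemma. It needs neither the absolute continuity of the coupled chain after its first step nor an approximation of difference quotients by derivatives near the critical points. An example shows that the integrability condition cannot be omitted.
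\end{abstract}

\medskip
\noindent
{\sl 2020 Mathematics Subject Classification:}
Primary 60J05; secondary 37H15, 62M10.\\
{\sl Keywords and Phrases:}
Nonlinear autoregression, synchronous coupling, Lyapunov exponent, functional dependence, Fatou's lemma.

\section{Introduction}

Limit theorems for time series rest on some way of expressing that the remote past has little influence on the present. The functional dependence measure of Wu \cite{Wu} does this by resampling one innovation and recording the effect on later values of the process. For a Markov chain generated by i.i.d.\ random maps, one is thus led to the synchronous coupling, in which the same maps are applied to two starting points. If the maps contract on average, the two paths approach each other geometrically fast; see \cite{DF,WS}.

Doukhan and Truquet \cite{DT} showed that uniform ergodicity gives no such guarantee. They consider the model
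\begin{equation}\label{model}
X_t=f_t(X_{t-1}),\qquad f_t(x)=r(x)+\varepsilon_t,
\end{equation}
where $r$ is bounded, $r'$ is bounded and uniformly continuous, and the noise density is locally bounded away from zero. Their main result, \cite[Theorem 3.1]{DT}, assumes a positive Lyapunov exponent $\lambda$ and a logarithmic integrability condition on the difference quotients of $r$ in the region where $r'$ is small. It concludes that the coupled paths synchronize with probability zero.

The proof in \cite{DT}, which is the only one we know of, has three stages. The first shows by induction that the coupled pair has a density in the plane at every time, so that the paths never meet. The second bounds the absolute error made in replacing the logarithm of a difference quotient by that of the derivative, both near the critical points and away from them. The third deduces that the averaged error tends to zero in probability on the event of synchronization, and obtains a contradiction along an almost surely convergent subsequence.

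The aim of this note is to replace these stages by one pathwise observation. If two paths synchronize, then the contraction they undergo in the region where $r'$ is small must average at least $\lambda$ per unit of time, on the logarithmic scale. The integrability condition says that this contraction has a small expectation, and Fatou's lemma finishes the proof. Near the critical points we only use that $\log|r'|\leq0$. Paths that meet are covered by the same observation, since for them the contraction is infinite. We keep from \cite{DT} the telescoping of difference quotients, the threshold on $|r'|$, the use of the ergodic theorem, and the final passage to deterministic starting points.

In Section~\ref{main}, we recall some related work on synchronization, then state and prove the theorem. Section~\ref{example}, which the proof does not use, gives a model that synchronizes with positive probability although it satisfies every assumption except the integrability condition. Two questions are mentioned in Section~\ref{conclusion}.

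\section{Smooth autoregressions and forward synchronization}\label{main}

\subsection{Lyapunov exponents and coupled paths}

The Lyapunov exponent is the growth rate of an infinitesimal perturbation, whereas synchronization concerns two paths at a positive distance. Some hypothesis is needed to pass from one to the other. Scheutzow and Vorkastner \cite[Example 2]{SV} construct increasing random maps of the line that synchronize in spite of a positive exponent. In the other direction, Goverse, Homburg and Lamb \cite{GHL} describe the coupled paths for each sign of the exponent, for a class of $C^2$ circle endomorphisms with additive noise and no critical points. Their methods are spectral and martingale estimates.

In model \eqref{model}, the derivative cannot stay away from zero, because $r$ is bounded. The issue is therefore to control what happens at the times when $|r'(X_t)|$ is small.

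\subsection{Functional AR(1) models with a positive exponent}

Let $r:\R\to\R$ be bounded and measurable. Let $(\varepsilon_t)_{t\geq1}$ be i.i.d., with a density $f_\varepsilon$ that has a positive lower bound on each compact interval. The transition density $f_\varepsilon(y-r(x))$ of \eqref{model} is then bounded away from zero for $(x,y)\in\R\times[0,1]$. This is Doeblin's condition, so the chain has a unique invariant law $\mu$ and its stationary version is ergodic; see \cite[Chapters 16 and 17]{MT}. The law $\mu$ has the positive density $y\mapsto\int f_\varepsilon(y-r(x))\,\mu(dx)$.

Take $X_0$ with law $\mu$ and a copy $\varepsilon_1'$ of $\varepsilon_1$, in such a way that $X_0,\varepsilon_1',\varepsilon_1,\varepsilon_2,\ldots$ are independent. Define $(X_t)$ by \eqref{model}, and the perturbed path by
\[
X_1'=r(X_0)+\varepsilon_1',\qquad X_t'=f_t(X_{t-1}'),\quad t\geq2.
\]
As in \cite{DT}, write $f_s^t=f_t\circ\cdots\circ f_s$ and, for $t\geq1$,
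\[
D_t=X_t-X_t',\qquad
Q_t=\frac{|r(X_t)-r(X_t')|}{|X_t-X_t'|}\,\ind_{\{D_t\neq0\}}.
\]
Thus $Q_t=0$ when $D_t=0$, and $|D_{t+1}|=Q_t|D_t|$ in all cases. We put $\log_-u=\max(-\log u,0)$, with the usual conventions $\log_-0=\infty$ and $\infty\cdot0=0$.

\begin{theorem}[Doukhan and Truquet]\label{thm}
In the above setting, let $r$ be of class $C^1$, with $r'$ bounded and uniformly continuous. Suppose that
\begin{equation}\label{lyap}
\E\log_-|r'(X_0)|<\infty,\qquad \lambda:=\E\log|r'(X_0)|>0,
\end{equation}
and that there is $\delta_0>0$ for which
\begin{equation}\label{ui}
\lim_{\eta\downarrow0}\ \sup_{t\geq2}\
\E\left[\log_-Q_t\,\ind_{\{|r'(X_t)|\leq\eta,\ |D_t|\leq\delta_0\}}\right]=0.
\end{equation}
Then $\P(D_n\to0)=0$. Moreover, for Lebesgue-almost every $(x,y)\in\R^2$,
\[
\P\bigl(|f_1^n(x)-f_1^n(y)|\to0\bigr)=0.
\]
\end{theorem}

\begin{remark}
As noted in \cite[Remark 3.2]{DT}, it follows that $\sum_n\|D_n\|_q=\infty$ for all $q\geq1$. Hence no causal representation of the chain in terms of its own innovations has summable functional dependence coefficients.
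\end{remark}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $\eta\in(0,1]$. Let $Z_t\in[0,\infty]$ be the variable inside the expectation in \eqref{ui}, and let $C=\{D_n\to0\}$. We claim that
\begin{equation}\label{claim}
\liminf_{n\to\infty}\frac1n\sum_{t=2}^nZ_t\geq\lambda
\qquad\text{a.s.\ on }C.
\end{equation}
Since $r$ is bounded, the open set $\{|r'|<\eta\}$ is nonempty, so it has positive $\mu$-measure. By the ergodic theorem, almost surely $(X_t)$ visits this set infinitely often and $\frac1n\sum_{t=1}^n\log|r'(X_t)|\to\lambda$. Fix such an outcome in $C$. If the paths meet, then $D_t=Q_t=0$ from that time on, so $Z_t=\infty$ at the next visit and \eqref{claim} holds.

Otherwise $Q_t=|D_{t+1}|/|D_t|>0$ for all $t$. By the mean value theorem and the uniform continuity of $r'$, we have $e_t:=\bigl|Q_t-|r'(X_t)|\bigr|\to0$. Choose $N\geq2$ such that $e_t<\eta$ and $|D_t|\leq\delta_0$ for $t\geq N$. Then
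\begin{equation}\label{key}
Z_t+\log Q_t\ \geq\ \log|r'(X_t)|+\log(1-e_t/\eta),\qquad t\geq N.
\end{equation}
Indeed, if $|r'(X_t)|>\eta$, then $Q_t\geq|r'(X_t)|(1-e_t/\eta)$. If $|r'(X_t)|\leq\eta$, the left side is $\max(\log Q_t,0)\geq0$ and the right side is at most $0$. Summing \eqref{key} gives
\[
\sum_{t=N}^nZ_t+\log\frac{|D_{n+1}|}{|D_N|}\ \geq\ \lambda n+o(n).
\]
The logarithm is negative for large $n$, because $D_n\to0$. This proves \eqref{claim}.

By \eqref{claim} and Fatou's lemma,
\begin{equation}\label{fatou}
\lambda\,\P(C)\ \leq\ \liminf_{n\to\infty}\frac1n\sum_{t=2}^n\E Z_t\ \leq\ \sup_{t\geq2}\E Z_t .
\end{equation}
Letting $\eta\downarrow0$ and using \eqref{ui}, we obtain $\P(C)=0$.

Finally, $(X_1,X_1')$ has the density $p(x,y)=\E[f_\varepsilon(x-r(X_0))f_\varepsilon(y-r(X_0))]>0$ and is independent of $(f_t)_{t\geq2}$, which has the same law as $(f_t)_{t\geq1}$. The second assertion therefore follows from
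\[
0=\P(C)=\iint\P\bigl(|f_1^n(x)-f_1^n(y)|\to0\bigr)\,p(x,y)\,dx\,dy.\qedhere
\]
\end{proof}

\begin{remark}
The bound \eqref{fatou} was obtained without \eqref{ui}, for every $\eta\in(0,1]$ and $\delta_0>0$. In particular, the theorem remains true when the supremum over $t$ in \eqref{ui} is replaced by the lower limit of the Ces\`aro means.
\end{remark}

\begin{remark}\label{meet}
Nothing depends on the value given to $\log_-Q_t$ when the paths meet, because they almost surely never do. The proof did not need this fact, established in \cite{DT}, but it too has a short proof. Fix $t\geq2$ and condition on $X_0,\varepsilon_1',\varepsilon_2,\ldots,\varepsilon_t$. This determines $g=f_2^t$ and $c=X_t'$, while $X_1$ still has a density. The set $\{x:g(x)=c,\ g'(x)\neq0\}$ consists of isolated points, so it is countable and $X_1$ almost surely avoids it. Since $g'(X_1)=\prod_{s=1}^{t-1}r'(X_s)\neq0$ a.s.\ by \eqref{lyap}, we get $X_t=g(X_1)\neq X_t'$ a.s.
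\end{remark}

\section{A pathological example}\label{example}

One may ask whether \eqref{ui} could be dispensed with altogether. We show that it cannot. The mechanism is that of \cite[Example 2]{SV}, where rare but very strong contractions outweigh a positive exponent. Here the contractions come from fast oscillations of a single function $r$.

For $k\geq1$, let $I_k=[2^{-k-1},2^{-k}]$ and $\omega_k=2^{k+4}\pi\cdot4^{4^{k+2}}$. Let $r$ be the even function of period $1$ with $r(0)=0$ and
\[
r(x)=\frac{4}{k\omega_k}\bigl(1-\cos(\omega_kx)\bigr),\qquad x\in I_k.
\]
Let $\varepsilon_t$ be the sum of a standard Gaussian variable and an independent uniform variable on $[0,1]$. Its density is continuous and positive.

\begin{proposition}\label{prop}
This model satisfies all the assumptions of Theorem \ref{thm} except \eqref{ui}, and $\P(D_n\to0)>0.99$.
\end{proposition}

\begin{proof}
On $I_k$ we have $r'(x)=(4/k)\sin(\omega_kx)$. Both $r$ and $r'$ vanish at the endpoints of each $I_k$ and tend to $0$ at the origin. Hence $r$ is a periodic $C^1$ function, $r'$ is uniformly continuous, and $|r'|\leq4$.

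Since $\varepsilon_t$ is uniform modulo $1$, the variables $X_t$ are i.i.d.\ uniform modulo $1$. Each $I_k$ consists of a whole number of periods of $\sin(\omega_kx)$, and $\log|\sin|$ has mean $-\log2$ over a period. By Jensen's inequality,
\[
\lambda=\sum_{k\geq1}2^{-k}\log\frac2k\ >\ \log2-\log\sum_{k\geq1}k2^{-k}=0.
\]
As $\log|r'|$ is bounded above, this gives both parts of \eqref{lyap}.

Put $h_k=8/\omega_k$ and $J_k=\{x:\operatorname{dist}(x,\Z)\leq2^{-k}\}$, so that $J_1=\R$ and $0\leq r\leq h_k$ on $J_k$. Let $A$ be the event that, for every $k\geq1$, there is a time $t_k\in[4^k,4^{k+1})$ with $X_{t_k}\in J_{k+1}$. Then
\[
\P(A^c)\leq\sum_{k\geq1}(1-2^{-k})^{3\cdot4^k}\leq\sum_{k\geq1}e^{-3\cdot2^k}<0.01.
\]
We show by induction that $|D_{t_k+1}|\leq h_k$ on $A$. This holds for $k=1$ because $J_1=\R$. If it holds for $k$, then $|r'|\leq4$ gives
\begin{equation}\label{block}
|D_t|\leq4^{4^{k+2}}h_k\leq2^{-k-2},\qquad t_k<t\leq t_{k+1}.
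\end{equation}
Since $X_{t_{k+1}}\in J_{k+2}$, both paths lie in $J_{k+1}$ at time $t_{k+1}$, and so $|D_{t_{k+1}+1}|\leq h_{k+1}$. Thus \eqref{block} holds for all $k$, and $D_t\to0$ on $A$. By Theorem \ref{thm}, condition \eqref{ui} must fail.
\end{proof}

Remark \ref{meet} does not use \eqref{ui}, so it applies to this model. On $A$, the two paths therefore approach each other, almost surely without meeting.

\section{Conclusion}\label{conclusion}

For the models of Section \ref{main}, synchronization under a positive exponent $\lambda$ requires an average logarithmic contraction of at least $\lambda$ in the region where $r'$ is small. Condition \eqref{ui} excludes this, and Proposition \ref{prop} shows that it can occur otherwise.

Two questions are left untouched by the argument. The first is whether the assumptions of Theorem \ref{thm} also prevent $D_n$ from tending to zero in probability. This would seem to require some control of the steps with $|D_t|>\delta_0$, which play no role above. The second, raised in \cite{DT}, is whether a negative exponent is enough to represent the chain as a causal function of its own innovations.

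\end{document}
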